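\documentclass[11pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\left(#1\right)}
\newcommand{\cbr}[1]{\left\{#1\right\}}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The optimal assignment kernel is universal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that linear combinations of optimal assignment kernels approximate every continuous symmetric function of tuples on compact sets, for the Gaussian and many other base kernels in dimension at least two. A positive definite optimal assignment kernel never has this property. For data of all lengths, it follows that flipping the negative eigenvalues of the Gram matrix gives a consistent learning method, and that discarding them does not.
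\end{abstract}

\section{Introduction}

Let $\Xcal$ be a metric space and $k$ a continuous symmetric function on $\Xcal\times\Xcal$. Whether or not $k$ is positive definite, a kernel method returns a function of the form
\begin{equation}\label{eq:span}
f(x)=\sum_{j=1}^{\ell}\alpha_j\,k(x,y^{j})\,,\qquad \alpha_j\in\RR\,,\quad y^{j}\in\Xcal\,.
\end{equation}
We call the $y^j$ \emph{landmarks}, and we call $k$ \emph{universal} if the functions (\ref{eq:span}) approximate every continuous function uniformly on every compact subset of $\Xcal$. For positive definite kernels this is the notion of \cite{Steinwart,MXZ}, on which the consistency theory of support vector machines rests.

When the data are collections of parts, such as the atoms of a molecule, the simplest kernel sums a base kernel over all pairs of parts \cite{Haussler}. It is not universal, since it only produces functions that are additive over the parts. The \emph{optimal assignment kernel} of \cite{Frohlich} sums the base kernel over the best matching instead. Vert \cite{Vert} showed that it is not positive definite when the base kernel is a Gaussian in the plane. Two responses have been pursued. One is to keep to base kernels for which positive definiteness does hold, such as the strong kernels of \cite{Kriege}. The other is to keep the base kernel and change the method. One can project the Gram matrix on the positive semidefinite cone, as mentioned in \cite{Vert}, flip the signs of its negative eigenvalues \cite{ChenGarcia,Loosli}, or use the similarities to landmarks as features \cite{Johansson,D2KE}.

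To choose between these responses one has to know which functions the optimal assignment kernel can express. The closest result that we know is that of \cite{ChenBecigneul}, where continuous functions of tuples of a fixed length are approximated by passing quadratic assignment costs through a layer of sigmoid units. The universal kernels on measures of \cite{Christmann} likewise apply a nonlinear function to a simpler kernel. Neither result concerns the linear combinations (\ref{eq:span}) of assignment scores. We show below that no further nonlinearity is needed: for a large class of base kernels, which includes the counterexample of \cite{Vert}, the optimal assignment kernel is itself universal, on tuples of all lengths at once. The proof rests on an exact identity, which turns a linear combination of assignment scores of a tuple into a sum over its subtuples of any chosen length. The same identity shows that earth mover's distances with partial matching \cite{Rubner} span a dense space of functions of a probability measure.

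The negative eigenvalues found in \cite{Vert} turn out to be necessary for this expressive power. Every positive definite optimal assignment kernel obeys a linear relation among six short tuples, so the first response always gives up universality. Under a support condition on the data, projecting the Gram matrix can lose the whole signal however large the sample, whereas flipping its spectrum learns every regression function. Our approximation results are qualitative. They give no rate, and they use landmarks that are longer than the tuples to which they are compared.

\section{Main result}

Let $\Xcal'$ be a set with a symmetric base kernel $k_1$. We write $|x|$ for the length of a tuple $x$ of elements of $\Xcal'$. Entries may be repeated and their order plays no role, so we let $\Xcal_n=(\Xcal')^n/S_n$ and let $\Xcal$ be the disjoint union of the $\Xcal_n$, $n\geq1$.

\begin{defi}
For $x,y\in\Xcal$ with $|x|\le|y|$, the \emph{optimal assignment kernel} of \cite{Frohlich} is
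$$
k_A(x,y)=k_A(y,x)=\max_{\sigma}\sum_{i=1}^{|x|}k_1(x_i,y_{\sigma(i)})\,,
$$
where $\sigma$ ranges over the injections of $\{1,\ldots,|x|\}$ into $\{1,\ldots,|y|\}$.
\end{defi}

Unless otherwise stated, $\Xcal'$ is an open subset of $\RR^d$ with $d\ge2$, and $k_1$ is bounded, continuous, and of class $C^1$ off the diagonal. It need not be positive definite or nonnegative. Note that $|k_A(x,y)|\le\|k_1\|_\infty\min(|x|,|y|)$.

\begin{defi}
The kernel $k_1$ has \emph{distinct contours} on a nonempty open set $U\subset\Xcal'$ if, for $p\neq p'$ in $\Xcal'$, there is no piece of $C^1$ hypersurface in $U$ on which $k_1(p,\cdot)$ and $k_1(p',\cdot)$ are both constant.
\end{defi}

Our main theorem reads as follows.

\begin{thm}\label{thm:main}
Suppose that $k_1$ has distinct contours on $U$. Then the optimal assignment kernel is universal, and landmarks with all their entries in $U$ suffice.

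More generally, let $M$ be a signed Borel measure on $\Xcal$ with $\int e^{c|x|}\,d|M|(x)<\infty$ for some $c>0$. If $\int k_A(x,y)\,dM(x)=0$ for every tuple $y$ with entries in $U$, then $M=0$.
\end{thm}

Some comments are in order before the proof.

\begin{rem}\label{rem:radial}
A kernel $k_1(a,b)=\kappa(\|a-b\|)$ with $\kappa$ strictly decreasing has distinct contours on every $U$, because two spheres with different centers share no piece of hypersurface. Theorem \ref{thm:main} thus covers the Gaussian, Laplace, Cauchy and Mat\'ern kernels at every bandwidth, with landmarks in an arbitrarily small ball. Some hypothesis on $k_1$ is needed: for $k_1(a,b)=a\cdot b$, all the functions (\ref{eq:span}) are positively homogeneous.
\end{rem}

\begin{rem}\label{rem:length}
It matters that $k_A$ compares tuples of different lengths. The kernel $k_1(a,b)=-\|a-b\|^2$ on a bounded open set satisfies the hypothesis. Yet if $|x|=|y|$ and we translate all entries of $x$ by $v$, then $k_A(x,y)$ is a quadratic polynomial in $v$. In particular the sigmoid of \cite{ChenBecigneul} cannot be removed in the setting of that paper. We do not know whether landmarks of the same length as the data suffice for the Gaussian kernel.
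\end{rem}

\begin{rem}\label{rem:landmarks}
Let $Q$ be a probability measure on $\Xcal$ whose support contains all tuples with entries in $U$. Random landmarks drawn from $Q$, in the manner of \cite{Johansson,D2KE}, lead to the positive definite kernel $k_Q(x,x')=\int k_A(x,y)k_A(x',y)\,dQ(y)$. Theorem \ref{thm:main} gives $\iint k_Q\,dM\,dM>0$ for every compactly supported $M\neq0$, so $k_Q$ is universal too.
\end{rem}

The proof takes four lemmas. The first three show that certain sums over subtuples are linear combinations of optimal assignment kernels. The fourth shows that there are enough of these sums.

Fix $r\ge1$, a tuple $y=(y_1,\ldots,y_r)\in U^r$ and a nonempty finite set $W\subset U$. For $x$ of length $r+1$, let $x^{-i}$ be $x$ without its $i$-th entry, put $c_i(x)=k_A(x^{-i},y)$, and define
\begin{align}
\Lambda_x(w)&=k_A\br{x,(y_1,\ldots,y_r,w)}=\max_i\cbr{k_1(x_i,w)+c_i(x)}\,,\label{eq:Lambda}\\
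F_{y,W}(x)&=\Big(\min_{j}\Lambda_x(y_j)-\max_{w\in W}\Lambda_x(w)\Big)_+\,.\label{eq:F}
\end{align}
We call a pair $(i,j)$ \emph{tight} if the maximum in (\ref{eq:Lambda}) for $w=y_j$ is attained at $i$. The first lemma is a form of the tropical Cramer rule \cite{RST}.

\begin{lem}\label{lem:tight}
For every $i$, an optimal bijection from $x^{-i}$ onto $y$ uses only tight pairs.
\end{lem}
\begin{proof}
Let $\sigma$ be such a bijection and $(l,j)$ one of its pairs. Let $\rho$ be an optimal bijection from $x$ onto $(y_1,\ldots,y_r,y_j)$, seen as a bipartite graph between $x$ and $y$ in which $y_j$ has degree two. Superpose $\sigma$ and $\rho$ and delete one copy of the edge $(l,j)$. In the resulting multigraph $x_i$ and $x_l$ have degree one, and all other vertices have degree two. It consists of even cycles and of a path of even length from $x_i$ to $x_l$. It therefore splits into a bijection from $x^{-i}$ onto $y$ and a bijection from $x^{-l}$ onto $y$. Comparing weights gives
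$$
c_i(x)+\Lambda_x(y_j)-k_1(x_l,y_j)\le c_i(x)+c_l(x)\,,
$$
so $(l,j)$ is tight.
\end{proof}

We now build landmarks in which the $y_j$ are scarce and the points of $W$ are plentiful. For $t\in(\NN\cup\{\infty\})^r$, where $0\in\NN$, let $z(t,L)$ be the tuple made of $\min(t_j,L)$ copies of each $y_j$ and $L$ copies of each point of $W$. Put
$$
h(a)=\max_{w\in W}k_1(a,w)\,,\qquad g_j(a)=k_1(a,y_j)-h(a)\,.
$$
For $x$ of any length, a \emph{$t$-assignment} sends some of the entries of $x$ to $\{1,\ldots,r\}$, with at most $t_j$ of them going to $j$. Its \emph{gain} is the sum of $g_j(x_i)$ over its pairs $(i,j)$. Let $G(x,t)\geq 0$ be the largest gain. An entry that is not assigned can go to its best point of $W$, so
\begin{equation}\label{eq:G}
k_A\br{x,z(t,L)}=\sum_i h(x_i)+G(x,t)\qquad\text{whenever }L\ge|x|\,.
\end{equation}
For $J\subset\{1,\ldots,r\}$, let $t^J$ be $t$ with its coordinates in $J$ replaced by $\infty$, and set
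$$
D(x,t)=\sum_J(-1)^{|J|}G(x,t^J)\,,\qquad H(x)=-\sum_{t\in\{1,2,\ldots\}^r}D(x,t)\,.
$$
A capacity $t_j\ge|x|$ acts like an infinite one, in which case $D(x,t)=0$. The last sum is therefore finite, and
\begin{equation}\label{eq:dom}
\sum_{t\in\{1,2,\ldots\}^r}|D(x,t)|\le 2^{r+1}\|k_1\|_\infty|x|^{r+1}\,.
\end{equation}
These definitions also make sense for the empty tuple.

\begin{lem}\label{lem:poly}
Fix $a_1,\ldots,a_\ell\in\Xcal'$ and let $x$ consist of $m_i$ copies of each $a_i$. Then $H(x)$ is a polynomial in $(m_1,\ldots,m_\ell)\in\NN^\ell$ of total degree at most $r+1$.
\end{lem}
\begin{proof}
Write $N=|x|$. For a face $\Phi$ of the cube $[0,1]^r$, let $H_\Phi(x)$ be the sum of $G(x,t)$ over $t\in N\Phi\cap\ZZ^r$. Apply in each coordinate of $t$ the identity
$$
\sum_{t=1}^N\br{f(t)-f(N)}=\sum_{t=0}^Nf(t)-f(0)-Nf(N)\,.
$$
It gives $H(x)=\sum_\Phi\pm N^{b(\Phi)}H_\Phi(x)$, where the signs depend only on $\Phi$, and $b(\Phi)\le r-\dim\Phi$ is the number of coordinates that equal $1$ on all of $\Phi$. It is thus enough to show that $H_\Phi$ is a polynomial of degree at most $\dim\Phi+1$.

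We prove this for arbitrary real numbers $g_j(a_i)$. The claim says that certain finite differences vanish, and $G$ is continuous and positively homogeneous in these numbers, so we may assume that they are integers. For $a\in\{a_1,\ldots,a_\ell\}$, let $Q_a\subset\RR^{r+1}$ be the convex hull of the integer points $(v,0)$ and $(v,G((a),v))$, where $v$ runs over the vertices of $\Phi$. The Minkowski sum $Q=\sum_i m_iQ_{a_i}=\sum_iQ_{x_i}$ projects onto $N\Phi$. We claim that its fiber over an integer point $t\in N\Phi$ is the interval $[0,G(x,t)]$.

The fiber is an interval with lower end $0$. Given an optimal $t$-assignment, we can write $t$ as a sum of vertices $v^1,\ldots,v^N$ of $\Phi$ with $v^i_j=1$ for each of its pairs $(i,j)$. The upper end is therefore at least $G(x,t)$. Conversely, every $(v,s)\in Q_a$ satisfies $s\le\sum_j\xi_jg_j(a)$ for some $\xi$ with $0\le\xi\le v$ and $\sum_j\xi_j\le1$, because the points that generate $Q_a$ do. The upper end is therefore at most the gain of a fractional $t$-assignment. This is at most $G(x,t)$, since the bipartite matching polytope is integral. The claim follows.

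Hence $Q$ contains $H_\Phi(x)+(N+1)^{\dim\Phi}$ integer points. By the theorem of Bernstein and McMullen \cite{Bernstein,McMullen}, if $Q_1,\ldots,Q_\ell$ are polytopes with integer vertices, the number of integer points in $\sum_im_iQ_i$ is a polynomial on $\NN^\ell$ of total degree at most $\dim\sum_iQ_i$. Here this dimension is at most $\dim\Phi+1$.
\end{proof}

The next lemma is the identity announced in the introduction.

\begin{lem}\label{lem:identity}
For every tuple $x$,
\begin{equation}\label{eq:identity}
H(x)=\sum_{i_0<i_1<\cdots<i_r}F_{y,W}(x_{i_0},\ldots,x_{i_r})\,.
\end{equation}
\end{lem}
\begin{proof}
In the notation of Lemma \ref{lem:poly}, both sides are polynomials of degree at most $r+1$ in the multiplicities. Such a polynomial is determined by its values at the $m\in\NN^\ell$ with $\sum_im_i\le r+1$. We may therefore assume that $|x|\le r+1$.

For finite $t$, linear programming duality says that $G(x,t)$ is the minimum over the orthant $[0,\infty)^r$ of the convex function
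$$
\Theta_t(\pi)=\sum_jt_j\pi_j+\sum_i\Big(\max_j\cbr{g_j(x_i)-\pi_j}\Big)_+\,.
$$
We first observe that
\begin{equation}\label{eq:boundary}
D(x,t)=0\ \text{ if this minimum is attained on the boundary of the orthant.}
\end{equation}
Indeed, if a minimizer has $\pi_j=0$, then adding one to $t_j$ does not increase $G(x,t)$. By Shapley's theorem \cite{Shapley}, the value of a maximum weight bipartite matching is a submodular function of the set of available vertices on one side. So adding one to $t'_j$ does not increase $G(x,t')$ for any $t'\ge t$, and the terms $J$ and $J\cup\{j\}$ of $D(x,t)$ cancel.

If $\sum_jt_j\ge|x|$, subtracting $\min_j\pi_j$ from all coordinates of a point $\pi$ of the orthant does not increase $\Theta_t$, so $D(x,t)=0$ by (\ref{eq:boundary}). It only remains to show that $D(x,\one)=-F_{y,W}(x)$ when $|x|=r+1$, where $\one=(1,\ldots,1)$. Put
\begin{gather*}
\tau=\max_{w\in W}\Lambda_x(w)=\max_i\cbr{h(x_i)+c_i(x)}\,,\\
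u_i=\tau-h(x_i)-c_i(x)\,,\qquad \pi_j=\Lambda_x(y_j)-\tau\,,\qquad\varphi=\min_j\pi_j\,.
\end{gather*}
Then $F_{y,W}(x)=\varphi_+$ and $\min_iu_i=0$. Moreover $g_j(x_i)\le u_i+\pi_j$, with equality exactly for tight pairs. What follows uses only these relations, and holds for arbitrary values of $h(x_i)$ if $\tau$ is defined by its second expression.

Suppose that $\varphi\le0$. Choose $i$ with $u_i=0$. By Lemma \ref{lem:tight}, an optimal bijection from $x^{-i}$ onto $y$ has gain $\sum_lu_l+\sum_j\pi_j\ge\Theta_\one(\pi)$. As it uses each $j$ exactly once, its gain is at most $\Theta_\one(\pi')$ for every $\pi'\in\RR^r$. Thus $\pi$ minimizes $\Theta_\one$ on all of $\RR^r$. Since $\pi$ is not in the interior of the orthant, convexity shows that the minimum over the orthant is attained on its boundary. Hence $D(x,\one)=0$.

Suppose now that $\varphi>0$. By Lemma \ref{lem:tight} there is a $\one$-assignment with $r$ pairs, all tight. For $J\ne\emptyset$ there is a $\one^J$-assignment with $r+1$ pairs, all tight: take a tight pair $(l,j)$ with $j\in J$ and add an optimal bijection from $x^{-l}$ onto $y$. In each case, an assignment with fewer pairs has an augmenting path whose new pairs are all tight. Augmenting along it increases the gain by at least $u_i+\pi_j>0$, where $i$ and $j$ are the ends of the path. Optimal assignments therefore have exactly $r$ pairs when $J=\emptyset$, and exactly $r+1$ otherwise.

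Add a constant $\theta\in[0,\varphi)$ to $h$. This lowers $\varphi$ and every $g_j$ by $\theta$, so the preceding count still applies. Hence $G(x,\one)$ decreases by $r\theta$, every other term of $D(x,\one)$ has its $G$ decreased by $(r+1)\theta$, and $D(x,\one)$ increases by $\theta$. By continuity this remains true for $\theta=\varphi$, where the first case gives the value $0$. So $D(x,\one)=-\varphi$.
\end{proof}

We now read $F_{y,W}$ as the measure of the event that a certain open set avoids $W$. The idea that such quantities determine a random set is classical \cite{Matheron}. Our task is to choose $y$ so that the set in turn determines $x$.

\begin{lem}\label{lem:injective}
Suppose that $k_1$ has distinct contours on $U$. Let $n\ge2$ and let $m$ be a finite signed measure on $\Xcal_n$. If $\int F_{y,W}\,dm=0$ for all $y\in U^{n-1}$ and all nonempty finite $W\subset U$, then $m=0$.
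\end{lem}
\begin{proof}
Let $\Xcal_{n,s}$ be the set of tuples in $\Xcal_n$ with exactly $s$ distinct entries. Suppose that $m\ne0$, and take the largest $s$ with $|m|(\Xcal_{n,s})>0$. We show that each $x^0\in\Xcal_{n,s}$ has an $|m|$-null neighborhood in $\Xcal_{n,s}$. Countably many of these neighborhoods cover $\Xcal_{n,s}$, which gives a contradiction. Let $p_1,\ldots,p_s$ be the distinct entries of $x^0$ and $n_1,\ldots,n_s$ their multiplicities.

\medskip\noindent\emph{Choice of $y$.}
For $p\ne p'$, the gradients of $k_1(p,\cdot)$ and $k_1(p',\cdot)$ are linearly independent on a dense open subset of $U\setminus\{p,p'\}$. Otherwise they would be dependent on an open set. On a smaller one, either both would vanish, or one function would have no critical point and the other would be locally constant on its level sets. Both cases contradict the hypothesis. We can thus choose $o\in U\setminus\{p_1,\ldots,p_s\}$ at which the gradients of the $k_1(p_i,\cdot)$ are nonzero and pairwise independent. Write them as $\gamma_ie_i$, with $\gamma_i>0$ and $\|e_i\|=1$. For $\varepsilon>0$ put
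$$
u_i=k_1(p_i,o)+\varepsilon\gamma_i\,,\qquad\psi_i(w)=k_1(p_i,w)-u_i\,,\qquad\psi=\max_i\psi_i\,.
$$
As $\varepsilon\to0$, the ratio $\psi_i(o+\varepsilon v)/(\varepsilon\gamma_i)$ tends to $e_i\cdot v-1$, uniformly for bounded $v$.

Choose $\eta>1$ with $\eta\,e_i\cdot e_l<1$ for all $i\ne l$. The open half-spaces $\{v:e_i\cdot v>1\}$ intersect pairwise, so their union contains a compact connected set $C$ that contains all the points $\eta e_i$. Put $b_i=o+\varepsilon\eta e_i$. Fix $\varepsilon$ so small that $o+\varepsilon C\subset U$, that $\psi>0$ on this set, and that for every $i$:
\begin{enumerate}
\item[(a)] $\psi_i(o)<0<\psi_i(b_i)$;
\item[(b)] the segment $[o,b_i]$ lies in $U\setminus\{p_1,\ldots,p_s\}$, and on it $\nabla\psi_i\ne0$ and $\psi_l<0$ for all $l\ne i$.
\end{enumerate}
The closed sets $C_i=\{w\in o+\varepsilon C:\psi_i(w)=\psi(w)\}$ are nonempty, since $b_i\in C_i$, and their union is connected. Their intersection graph therefore has a spanning tree. Let $y$ consist of one point of $C_i\cap C_l$ for each edge $\{i,l\}$ of the tree, together with $n_i-1$ copies of $b_i$ for each $i$. Its length is $(s-1)+(n-s)=n-1$.

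Put $\tau^0=\sum_ln_lu_l+\sum_j\psi(y_j)$ and remove one copy of $p_i$ from $x^0$. Since $k_1(p_l,y_j)\le u_l+\psi(y_j)$, every bijection from the remaining entries onto $y$ has weight at most $\tau^0-u_i$. This bound is attained. Root the tree at $i$, send one copy of each other $p_l$ to the point chosen for the edge to its parent, and for every $l$ send the remaining $n_l-1$ copies of $p_l$ to $b_l$. By (\ref{eq:Lambda}) we get $\Lambda_{x^0}=\tau^0+\psi$.

\medskip\noindent\emph{Recovering a tuple from a set.}
Keeping this $y$, define for $x\in\Xcal_n$ and $\tau\in\RR$ the open set
$$
Z(x,\tau)=\cbr{w\in U:\Lambda_x(w)>\tau}\,.
$$
It is the set where at least one of the functions
\begin{equation}\label{eq:psi}
w\mapsto k_1(x_i,w)+c_i(x)-\tau
\end{equation}
is positive. Equal entries give the same function, and for $(x^0,\tau^0)$ these functions are $\psi_1,\ldots,\psi_s$. Let $\Rcal$ be the set of pairs $(x,\tau)$ such that $x$ has at most $s$ distinct entries and $Z(x,\tau)$ contains every $y_j$ but not $o$.

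A tuple in $\Xcal_{n,s}$ close to $x^0$ has one distinct entry near each $p_i$, with multiplicity $n_i$. By continuity there are an open neighborhood $V$ of $x^0$ in $\Xcal_{n,s}$ and an open interval $I\ni\tau^0$ such that $V\times I\subset\Rcal$ and such that (a) and (b) hold for every $(x,\tau)\in V\times I$. Here and below, $p_i$ and $\psi_i$ stand for the distinct entries of $x$ and the functions (\ref{eq:psi}).

Fix a countable dense set $U_0\subset U$ and put $\zeta(x,\tau)=Z(x,\tau)\cap U_0$. We claim that
\begin{equation}\label{eq:claim}
(x,\tau)\in V\times I\,,\ \ (x',\tau')\in\Rcal\,,\ \ \zeta(x,\tau)=\zeta(x',\tau')\ \ \Longrightarrow\ \ (x,\tau)=(x',\tau')\,.
\end{equation}
Indeed, the open sets $Z(x,\tau)$ and $Z(x',\tau')$ then have the same closure in $U$. By (a) and (b), the boundary of this closure contains, for each $i$, a piece of $C^1$ hypersurface on which $\psi_i=0$. The same boundary is covered by the finitely many closed zero sets of the functions (\ref{eq:psi}) for $(x',\tau')$. One of these functions must vanish on a smaller piece. As $k_1$ has distinct contours, it comes from an entry of $x'$ equal to $p_i$, and it is then equal to $\psi_i$. Since $x'$ has at most $s$ distinct entries, these are exactly $p_1,\ldots,p_s$.

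To compare multiplicities, remove one copy of $p_i$ from $x'$ and take an optimal bijection onto $y$. By Lemma \ref{lem:tight}, a copy of $b_i$ can be matched with $p_l$ only if $l$ maximizes $\psi_l(b_i)$, that is, only if $l=i$. There are $n_i-1$ such copies, so $p_i$ occurs at least $n_i$ times in $x'$. This holds for all $i$, hence $x'=x$. Equality of the functions (\ref{eq:psi}) then gives $\tau'=\tau$, which proves (\ref{eq:claim}).

\medskip\noindent\emph{Conclusion.}
Let $\tilde m$ be the restriction to $\Rcal$ of the product of $m$ with Lebesgue measure. It is finite, because $|\tau|\le n\|k_1\|_\infty$ on $\Rcal$. By (\ref{eq:F}) and the choice of $s$, for every finite $W\subset U_0$, possibly empty,
$$
\tilde m\cbr{(x,\tau):\zeta(x,\tau)\cap W=\emptyset}=\int F_{y,W\cup\{o\}}\,dm=0\,.
$$
The events of avoiding $W$ are closed under intersection, include the whole space, and generate the Borel sets of $\{0,1\}^{U_0}$. The image of $\tilde m$ under the Borel map $\zeta$ is therefore zero. Let $A\subset V$ be a Borel set. By (\ref{eq:claim}), $\zeta$ is injective on $A\times I$, and the preimage of $\zeta(A\times I)$ in $\Rcal$ is $A\times I$. An injective Borel image of a Borel set is Borel \cite[Theorem 15.1]{Kechris}. Hence $\tilde m(A\times I)=0$, and $m(A)=0$.
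\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lengths are bounded on a compact subset of $\Xcal$, so the first statement follows from the second by the Hahn--Banach theorem. Let $M$ be as in the second statement. For $n\ge1$ define a finite signed measure $m_n$ on $\Xcal_n$ by
$$
\int f\,dm_n=\int\sum_{i_1<\cdots<i_n}f(x_{i_1},\ldots,x_{i_n})\,dM(x)\,.
$$
Letting $L\to\infty$ in (\ref{eq:G}), dominated convergence shows that $\sum_ih(x_i)+G(x,t)$ has integral zero against $M$ for every $t$. As $G(x,0)=0$, so does $G(x,t)$, and by (\ref{eq:dom}) so does $H(x)$. Lemma \ref{lem:identity} gives $\int F_{y,W}\,dm_{r+1}=0$, and Lemma \ref{lem:injective} gives $m_n=0$ for $n\ge2$. When $r=1$ we also have
$$
G(x,\infty)=\sum_ig_1(x_i)_+=\sum_iF_{y,W}(x_i,x_i)\,.
$$
Lemma \ref{lem:injective}, applied to the image of $m_1$ under $a\mapsto(a,a)$, thus gives $m_1=0$.

Now let $f$ be a bounded real Borel function on $\Xcal'$. The function
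$$
\xi\mapsto\int\Big(e^{\xi\sum_if(x_i)}-1\Big)\,dM(x)
$$
is holomorphic in a strip around the imaginary axis. For small $|\xi|$ we may expand $\prod_i\br{1+(e^{\xi f(x_i)}-1)}$ and integrate term by term, which gives zero because all the $m_n$ vanish. The function therefore vanishes on the imaginary axis. Taking simple functions for $f$, we see that for any finite Borel partition of $\Xcal'$, the image of $M$ under the vector of counts of entries in the parts has a constant Fourier transform. This image is thus concentrated at the zero vector, and it vanishes because tuples are nonempty. The counts generate the Borel sets of $\Xcal$, so $M=0$.
\end{proof}

\section{Consequences}

We first show that an optimal assignment kernel cannot be both positive definite and universal.

\begin{thm}\label{thm:six}
Let $\Xcal'$ be any set containing two distinct points $a,b$, and let $k_1$ be symmetric and nonnegative. If $k_A$ is positive definite, then every function $f$ of the form (\ref{eq:span}) satisfies
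\begin{equation}\label{eq:six}
f(a)+f(b,b)+f(a,a,b)=f(b)+f(a,a)+f(a,b,b)\,.
\end{equation}
In particular $k_A$ is not universal, and no threshold on such an $f$ separates the first three tuples from the last three.
\end{thm}
\begin{proof}
Pad the six tuples to length three with a new symbol $*$ such that $k_1(*,\cdot)=0$. This does not change $k_A$, because $k_1\ge0$. We obtain
$$
(a,*,*),\ (b,b,*),\ (a,a,b)\qquad\text{and}\qquad(b,*,*),\ (a,a,*),\ (a,b,b)\,.
$$
Up to order each of these has the form $y=(v,v,w)$, and for $x$ of length three
$$
k_A(x,y)=\sum_ik_1(x_i,v)+\max_i\cbr{k_1(x_i,w)-k_1(x_i,v)}\,.
$$
The first term satisfies (\ref{eq:six}), because each symbol occurs three times on each side. The second does too, because it depends only on the set of entries of $x$, and the sets $\{a,*\}$, $\{b,*\}$, $\{a,b\}$ occur once on each side. If $k_A$ is positive definite, the signed sum of the six feature vectors is therefore orthogonal to each of them. It is then zero, so (\ref{eq:six}) holds for $k_A(\cdot,y)$ with $y$ arbitrary.
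\end{proof}

Together, Theorems \ref{thm:main} and \ref{thm:six} extend the counterexample of \cite{Vert} to every nonnegative base kernel with distinct contours.

Next we pass from tuples to measures. For a probability measure $\mu$ and a finitely supported positive measure $\nu$ of mass at least one, let $K(\mu,\nu)$ be the maximum of $\int k_1\,d\gamma$ over the positive measures $\gamma$ with first marginal $\mu$ and second marginal at most $\nu$. When $k_1(a,b)=-\|a-b\|^q$ with $q>0$, the quantity $-K$ is the earth mover's distance of \cite{Rubner} for this cost. By Remark \ref{rem:radial} the following theorem applies to it, with $\Xcal'$ any bounded open set.

\begin{thm}\label{thm:emd}
Suppose that $k_1$ has distinct contours on $U$, and let $\Omega\subset\Xcal'$ be compact. Every weakly continuous function on the probability measures on $\Omega$ is a uniform limit of linear combinations of the functions $K(\cdot,\nu)$, with $\nu$ supported in $U$.
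\end{thm}
\begin{proof}
Fix $y\in U^r$ and $W$ as before. Let $\nu_t$ give mass $1/N$ to each entry of $z(t,N)$, and put
$$
\Psi_N(\mu)=-N^{-r}\sum_{t\in\{1,\ldots,N\}^r}\sum_J(-1)^{|J|}K(\mu,\nu_{t^J})\,.
$$
If $\mu$ is the empirical measure of a tuple $x$ of length $N$, then $K(\mu,\nu_t)=k_A(x,z(t,N))/N$ by integrality. Lemma \ref{lem:identity} then gives
$$
\Psi_N(\mu)=N^{-r-1}H(x)=\frac1{(r+1)!}\int F_{y,W}\,d\mu^{\otimes(r+1)}+O(1/N)\,.
$$
For any coupling $(A,A')$ of two measures $\mu$ and $\mu'$, composing transport plans shows that
$$
|K(\mu,\nu_t)-K(\mu',\nu_t)|\le\mathbb E\max_w|k_1(A,w)-k_1(A',w)|\,,
$$
where $w$ ranges over $W\cup\{y_1,\ldots,y_r\}$. The coefficients in $\Psi_N$ have total absolute value $2^r$, so the $\Psi_N$ are uniformly equicontinuous. Every $\mu$ is uniformly close to the empirical measure of a tuple of length $N$ as $N\to\infty$. Hence $\Psi_N$ converges uniformly to $\mu\mapsto\int F_{y,W}\,d\mu^{\otimes(r+1)}/(r+1)!$.

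Let $M$ be a finite signed measure on the probability measures on $\Omega$ that annihilates all the $K(\cdot,\nu)$. By Lemma \ref{lem:injective}, the symmetric measures $\int\mu^{\otimes n}\,dM(\mu)$ vanish for $n\ge2$. Taking marginals, they vanish for $n=0,1$ as well. So $M$ annihilates the algebra generated by the functions $\mu\mapsto\int f\,d\mu$ with $f\in C(\Omega)$. This algebra is dense by the Stone--Weierstrass theorem, and $M=0$.
\end{proof}

Finally we compare the two usual corrections of the Gram matrix, in the case of ridge regression. Let $(X_i,Y_i)$, $1\le i\le N$, be independent copies of a pair $(X,Y)$, where $X$ has law $P$ on $\Xcal$ and $\mathbb EY^2<\infty$. The target is $f^*(x)=\mathbb E[Y\mid X=x]$. Let $\Gamma$ be the matrix with entries $k_A(X_i,X_j)/N$ and $\mathbf Y$ the vector of labels. For $\lambda>0$ consider
$$
\hat f=\frac1N\sum_{i=1}^N\alpha_i\,k_A(\cdot,X_i)\,,\qquad\alpha=\chi(\Gamma)\mathbf Y\,,
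$$
where $\chi$ is one of the two functions
$$
\chi_{\rm flip}(s)=\frac{\operatorname{sign}(s)}{|s|+\lambda}\,,\qquad\chi_{\rm proj}(s)=\frac{1_{\{s>0\}}}{|s|+\lambda}\,.
$$
On the training set, $\hat f$ is ridge regression with $|\Gamma|$ in the first case, and with the projection of $\Gamma$ on the positive semidefinite cone in the second. It is extended to new points as in \cite{ChenGarcia}. Let $T$ be the integral operator with kernel $k_A$ on $L^2(P)$. Estimators with indefinite kernels are commonly analyzed through $T$, as in \cite{SunWu}. What Theorem \ref{thm:main} adds is that no assumption on $f^*$ is needed.

\begin{thm}\label{thm:flip}
Let $k_1$ be nonnegative with distinct contours on $U$. Suppose that the support of $P$ contains all tuples with entries in $U$, and that $\mathbb Ee^{c|X|}<\infty$ for some $c>0$. Then $T$ is injective and has a negative eigenvalue. If $\lambda\to0$ and $\lambda N^{1/4}\to\infty$, then in the norm of $L^2(P)$ and in probability,
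$$
\hat f_{\rm flip}\to f^*\,,\qquad\hat f_{\rm proj}\to\Pi_+f^*\,,
$$
where $\Pi_+$ is the orthogonal projection on the closed span of the eigenfunctions with positive eigenvalues. In particular, there is a distribution of labels in $\{-1,1\}$ for which $f^*\ne0$ and $\hat f_{\rm proj}\to0$.
\end{thm}

The conditions on $P$ hold, for instance, if the length is geometric and the entries are drawn independently from a density that is positive on $U$. For data of bounded length in a compact set, Remark \ref{rem:landmarks} provides a universal kernel instead.

\begin{proof}
The operator $T$ is self-adjoint and Hilbert--Schmidt. Its range consists of bounded continuous functions, because $k_A(x,y)\le\|k_1\|_\infty|y|$. If $Tf=0$ in $L^2(P)$, then $Tf$ vanishes on the support of $P$, and Theorem \ref{thm:main} with $dM=f\,dP$ gives $f=0$. If $T$ had no negative eigenvalue, continuity would make $k_A$ positive definite on the tuples with entries in $U$. Theorem \ref{thm:six} for the base set $U$ would then contradict Theorem \ref{thm:main}. An eigenfunction with a negative eigenvalue is bounded, so a small multiple of it is the regression function of some labels in $\{-1,1\}$. It remains to prove the two limits.

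Give $\RR^N$ the norm $\|\beta\|^2=N^{-1}\sum_i\beta_i^2$, and define $S:\RR^N\to L^2(P)$ by $S\beta=N^{-1}\sum_i\beta_ik_A(\cdot,X_i)$, so that $\hat f=S\chi(\Gamma)\mathbf Y$. Put $\delta=N^{-1/4}$ and
$$
\Delta(x,x')=\int k_A(x,z)k_A(z,x')\,dP(z)-\frac1N\sum_lk_A(x,X_l)k_A(X_l,x')\,.
$$
A direct computation of Hilbert--Schmidt norms gives
$$
\|S^*S-\Gamma^2\|_{HS}^2=\frac1{N^2}\sum_{i,j}\Delta(X_i,X_j)^2\,,\qquad\|TS-S\Gamma\|_{HS}^2=\frac1N\sum_j\|\Delta(\cdot,X_j)\|^2\,.
$$
The integrand in $\Delta$ is at most $\|k_1\|_\infty^2|z|^2$, so both quantities have expectation $O(1/N)$. So does $\|S\mathbf Y-Tf^*\|^2$, since $S\mathbf Y$ is an average of independent square integrable terms with mean $Tf^*$. The three norms are thus $O_P(\delta^2)$.

Let $\tilde\chi(s)=\chi(s)\min(1,|s|/\delta)$. The vector $\beta=(\chi-\tilde\chi)(\Gamma)\mathbf Y$ satisfies $\|\beta\|\le\|\mathbf Y\|/\lambda$ and $\|\Gamma\beta\|\le\delta\|\beta\|$. Hence
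$$
\|S\beta\|^2\le\br{\delta^2+\|S^*S-\Gamma^2\|}\|\beta\|^2=O_P(\delta^2/\lambda^2)\,.
$$
Once $\delta\le\lambda$, the function $\tilde\chi$ is bounded by $1/\lambda$ and is $2/(\lambda\delta)$-Lipschitz. In eigenbases of $T$ and $\Gamma$, the matrix entries of $TS-S\Gamma$ and of $\tilde\chi(T)S-S\tilde\chi(\Gamma)$ are those of $S$ multiplied by $s-s'$ and by $\tilde\chi(s)-\tilde\chi(s')$ respectively, where $s$ and $s'$ are the two eigenvalues concerned. Therefore
$$
\|\tilde\chi(T)S-S\tilde\chi(\Gamma)\|_{HS}\le\frac2{\lambda\delta}\|TS-S\Gamma\|_{HS}=O_P(\delta/\lambda)\,.
$$
Combining these estimates gives $\|\hat f-\tilde\chi(T)Tf^*\|=O_P(\delta/\lambda)$, and $\delta/\lambda\to0$. Lastly, $s\tilde\chi(s)$ lies in $[0,1]$. It tends pointwise to $1_{\{s\ne0\}}$ in the flipped case and to $1_{\{s>0\}}$ in the projected case. As $T$ is injective, $\tilde\chi(T)Tf^*$ tends to $f^*$ and to $\Pi_+f^*$ respectively.
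\end{proof}

\end{document}
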